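\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\title{Evaluating and optimizing LT codes in polylogarithmic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study belief propagation decoding of an LT code with $k$ input symbols from exactly $n\ge k$ output symbols. For any degree distribution with $s$ nonzero entries, we give a deterministic algorithm that computes the error probability to within an additive $2^{-b}$ in $s\,(b+\log n)^{O(1)}$ bit operations. The algorithm of Maneva and Shokrollahi \cite{ms} takes $O(k^2\log k)$ operations and needs the number of output symbols to be random. We also show that the optimal degree distribution is unique, and that a distribution whose error probability is within $2^{-b}$ of the optimum can be found in $(b+\log n)^{O(1)}$ bit operations. Finally, when $n/k$ is bounded and the probability of degree one is bounded below, we approximate the distribution function of the recovered fraction, away from $1$, with error $O(k^{-1/2}\log k)$.
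\end{abstract}

\section{Introduction}

A fountain code \cite{blmr} turns $k$ input symbols into an unlimited supply of independent output symbols, so that a receiver can decode from whichever ones reach it. In Luby's LT codes \cite{lt}, an output symbol is the sum of a uniformly random set of $d$ input symbols, where the degree $d$ has distribution $\Omega=(\Omega_1,\dots,\Omega_k)$. The receiver collects $n$ output symbols and runs belief propagation. We assume $n\ge k$ throughout.

Maneva and Shokrollahi \cite{ms} simplified the analysis of this decoder by making the number of received symbols random. They obtained the limit of the recovered fraction and an algorithm for the error probability at finite length. Here we strengthen both results, and we do so with the number of received symbols fixed.

Their asymptotic statement is the law of large numbers of Darling and Norris \cite{dn}, under the hypothesis that a certain function has no early roots. Darling and Norris also describe the effect of such roots when the number of symbols is Poisson. For fixed $n$, the variance of the ripple was found in \cite{maatouk}; see \cite{amru} for the related scaling theory of LDPC codes. Theorem~\ref{thm:as} gives a Gaussian approximation for fixed $n$, with error $O(k^{-1/2}\log k)$ and no hypothesis on roots. It assumes that $k/n$ and $\Omega_1$ are bounded below and that the target fraction is bounded away from $1$.

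Our main results concern finite length. The dynamic program of Karp, Luby and Shokrollahi \cite{kls} treats fixed $n$ in $O(n^3\log^2n)$ operations, and the more general recursion of Yang, Ng and Yeung \cite{yny} uses $O(k^2n^2)$. The algorithm of \cite{ms} uses $O(k^2\log k)$ operations, but yields only bounds for fixed $n$. With a Poisson number of symbols the problem is one of boundary crossing for order statistics, which Moscovich \cite{mosc} solves in $O(k^2)$ operations. Theorem~\ref{thm:eval} computes the error probability for fixed $n$, to additive error $2^{-b}$, in $s(b+\log n)^{O(1)}$ bit operations, where $s$ is the number of degrees in use. For sparse distributions, the dependence on the length thus drops from polynomial to polylogarithmic. The earlier recursions are exact in exact arithmetic, whereas ours produces a requested number of binary places.

In the same polylogarithmic time one can optimize over all degree distributions. Optimal distributions have been computed for very short codes \cite{htv}, and longer codes have been designed by evolutionary search \cite{ccsz}. Convex programs are known for asymptotic criteria, for example in \cite{hby}. We show that the exact finite-length problem is convex and has a unique solution (Theorem~\ref{thm:concave}), and that it can be solved to within $2^{-b}$ in error probability in $(b+\log n)^{O(1)}$ bit operations (Theorem~\ref{thm:opt}).

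Section~\ref{sec:def} describes the decoder by independent exponential variables. Sections~\ref{sec:as} and~\ref{sec:fin} contain the asymptotic and the finite-length analysis, and can be read independently. Section~\ref{sec:disc} lists what remains open.

\section{Background and Definitions}\label{sec:def}

\subsection{Belief propagation}

An undecoded input symbol is in the \emph{ripple} if it is the only undecoded neighbor of some output symbol. At each stage the decoder decodes one symbol of the ripple, and it halts when the ripple is empty. For $1\le r\le k$, let $S_r(n,\Omega)$ be the probability that at least $r$ symbols are decoded from $n$ independent output symbols. The error probability is $1-S_k(n,\Omega)$.

\subsection{An exponential model for LT codes}

Define a $k\times k$ matrix by $A_{id}=\binom{i-1}{d-1}/\binom kd$. The vector $a=A\Omega$ is nonnegative and nondecreasing, and its entries sum to $1$. We put $a_0=0$. Let $Z_1,Z_2,\dots$ be independent exponential variables of mean $1$, and let
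\[
T_i=\sum_{l\le i}\frac{Z_l}{k-l+1},\qquad \Gamma=Z_1+\dots+Z_{n+1}.
\]
By R\'enyi's representation \cite{renyi}, $T_1,\dots,T_k$ are distributed as the order statistics of $k$ independent exponentials. Also, $(Z_1,\dots,Z_n)/\Gamma$ is independent of $\Gamma$ and uniform on the simplex $\{z\ge0:|z|\le1\}$, where $|z|=\sum z_l$. For an arbitrary $a\in\mathbb R^k$ and $\lambda>0$, put
\[
P(\lambda)=\Pr[T_i\le\lambda a_i\text{ for all }i\le r],\qquad
G(a)=\Pr[T_i\le\Gamma a_i\text{ for all }i\le r].
\]
Write $x_i(z)=\sum_{l\le i}z_l/(k-l+1)$ and $\mathcal K=\{z\in\mathbb R_+^r:x_i(z)\le a_i\text{ for }i\le r\}$. Up to scaling of coordinates, this is the polytope of Stanley and Pitman \cite{sp}. The formula
\begin{equation}\label{eq:laplace}
P(\lambda)=\lambda^r\int_{\mathcal K}e^{-\lambda|z|}\,dz
\end{equation}
extends $P$ to an entire function. The first half of the next lemma is the Markov chain of \cite{dn,ms}, written with thresholds in the manner of Sellke \cite{sellke}.

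\begin{lemma}\label{lem:model}
Let $a=A\Omega$. With a Poisson$(\lambda)$ number of output symbols, at least $r$ symbols are decoded with probability $P(\lambda)$. With exactly $n$, the probability is $S_r(n,\Omega)=G(a)$.
\end{lemma}

\begin{proof}
In the Poisson case, each $d$-set is received an independent Poisson number of times, with mean $\lambda\Omega_d/\binom kd$. At the start of stage $i$, examine for every undecoded $v$ the sets that consist of $v$ and some of the $i-1$ decoded symbols. These families are disjoint, and each has total mean $\lambda a_i$. Of this, $\lambda a_{i-1}$ belongs to sets examined earlier, and the other sets are new. So each symbol that has not yet entered the ripple enters it independently with probability $1-e^{-\lambda(a_i-a_{i-1})}$.

By lack of memory, while the decoder runs, the number of symbols that have entered evolves as the number of $k$ independent exponentials that are at most $\lambda a_i$. Stage $i$ can be completed exactly when this number is at least $i$. This proves the first claim.

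Consequently $e^\lambda P(\lambda)=\sum_mS_r(m,\Omega)\lambda^m/m!$, and \eqref{eq:laplace} gives
\[
S_r(n,\Omega)=\int_{\mathcal K}\frac{n!}{(n-r)!}(1-|z|)^{n-r}\,dz.
\]
On $\mathcal K$ we have $|z|=\sum_{i\le r}x_i+(k-r)x_r\le\sum_{i\le k}a_i=1$. The integrand is therefore the density of $(Z_1,\dots,Z_r)/\Gamma$.
\end{proof}

We have $G(a)=n!\operatorname{vol}\mathcal K_n(a)$, where
\[
\mathcal K_n(a)=\{z\in\mathbb R^n_+:|z|\le1,\ x_i(z)\le a_i\text{ for }i\le r\}.
\]
Changing one $a_i$ by $\epsilon$ changes the length of each section in the direction $z_1$ by at most $k\epsilon$. Hence
\begin{equation}\label{eq:lip}
|G(a)-G(a')|\le nk^2\|a-a'\|_\infty .
\end{equation}

\begin{theorem}\label{thm:concave}
Let $r\le k\le n$. The function $G$ is log-concave on $\mathbb R^k$, and $S_r(n,\Omega)^{1/n}$ is concave in $\Omega$. Exactly one degree distribution minimizes the error probability $1-S_k(n,\Omega)$.
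\end{theorem}

\begin{proof}
For $0\le t\le1$ we have $t\mathcal K_n(a)+(1-t)\mathcal K_n(a')\subseteq\mathcal K_n(ta+(1-t)a')$. These sets are nonempty when $a_i,a_i'\ge0$ for $i\le r$, and $G$ vanishes at all other vectors. The Brunn--Minkowski inequality gives both concavity statements.

Let $r=k$. The maximum of $S_k$ is attained, and it is positive, as $\Omega_1=1$ shows. Two maximizers give equality in the Brunn--Minkowski inequality, with equal positive volumes, so their bodies are translates. Both have the origin as coordinatewise minimum, so they coincide. The body determines $a=A\Omega$, because $a_i$ is the maximum of $x_i$ on it. Indeed, equality holds at the point with $z_l=(k-l+1)(a_l-a_{l-1})$ for $l\le k$ and other coordinates zero. Finally, $A$ is triangular with nonzero diagonal.
\end{proof}

\section{Asymptotic Analysis of LT Codes}\label{sec:as}

Let $\alpha=n/k$, $\Omega'(t)=\sum_dd\,\Omega_dt^{d-1}$ and $g(t)=\alpha\Omega'(t)+\log(1-t)$. For a standard Brownian motion $W$, put
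\[
Y(t)=\int_0^t\frac{dW(u)}{1-u}+\frac{\log(1-t)}{\alpha}\,W(\alpha).
\]
This centered Gaussian process has covariance
\begin{equation}\label{eq:cov}
\mathbb E[Y(u)Y(t)]=\frac u{1-u}-\frac{\log(1-u)\log(1-t)}\alpha,\qquad u\le t<1.
\end{equation}

\begin{theorem}\label{thm:as}
Fix $0<\eta<1/2$. Uniformly over $k\le n\le k/\eta$, all $\Omega$ with $\Omega_1\ge\eta$, and $1\le r\le(1-\eta)k$,
\[
S_r(n,\Omega)=\Pr\bigl[Y(t)\le\sqrt k\,g(t)\text{ for all }t\le r/k\bigr]+O(k^{-1/2}\log k).
\]
\end{theorem}

\begin{proof}
Constants depend only on $\eta$. Let $t=i/k\le1-\eta$. We have $kA_{id}=d\prod_{j=1}^{d-1}(i-j)_+/(k-j)$, and the $j$-th factor is nonnegative and lies in $[t-j/k,t]$. So $|kA_{id}-dt^{d-1}|\le d^3(1-\eta)^{d-2}/k$, and $na_i=\alpha\Omega'(t)+O(1/k)$. Also, $g'$ is bounded on $[0,1-\eta]$.

The Koml\'os--Major--Tusn\'ady theorem \cite{kmt} gives a coupling in which, with probability $1-O(1/k)$,
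\[
\max_{l\le n+1}\bigl|Z_1+\dots+Z_l-l-\sqrt k\,W(l/k)\bigr|=O(\log k).
\]
With probability $1-O(1/k)$, moreover, $W=O(\sqrt{\log k})$ on $[0,\alpha+1]$, and its oscillation on subintervals of length $1/k$ is $O(\sqrt{(\log k)/k})$. On these events, summation by parts gives
\[
T_i=-\log(1-t)+\frac1{\sqrt k}\int_0^t\frac{dW(u)}{1-u}+O\Bigl(\frac{\log k}k\Bigr),\qquad
\frac\Gamma n=1+\frac{W(\alpha)}{\alpha\sqrt k}+O\Bigl(\frac{\log k}k\Bigr).
\]
Therefore $n\sqrt k\max_{i\le r}(T_i/\Gamma-a_i)$ differs from $M=\max_{t\le r/k}(Y(t)-\sqrt k\,g(t))$ by less than $\epsilon=Ck^{-1/2}\log k$. By Lemma~\ref{lem:model}, it remains to show that $\Pr[|M|<\epsilon]=O(\epsilon)$.

On $[0,\eta/4]$ we have $g\ge\eta/2$, so $Y-\sqrt k\,g<-1$ there with probability $1-O(1/k)$. We may thus assume $r/k>\eta/4$ and take the maximum over $[\eta/4,r/k]$. Let $\psi(0)=0$, let $\psi'(u)=4(1-u)/\eta$ on $[0,\eta/4]$, let $\psi'$ be the constant on $[1-\eta,1]$ that makes $\psi(1)=0$, and let $\psi'=0$ elsewhere. Replacing $W$ by $W+2\epsilon\psi$ raises the maximum by exactly $2\epsilon$. By the Cameron--Martin formula, it changes the law of $W$ by $O(\epsilon)$ in total variation. The required bound follows.
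\end{proof}

For example, fix a finitely supported $\Omega$ with $\Omega_1>0$, and let $n=\alpha k+O(1)$ with $\alpha$ fixed. Put $z^*=\inf\{t:g(t)<0\}$. The probability of recovering a fraction $z$ tends to $0$ if $z>z^*$. If $z<z^*$ is not a root of $g$, it tends to the probability that $Y\le0$ at all roots in $[0,z]$. When there are no such roots, this is the fixed-$n$ form of Theorem~1 of \cite{ms}. When there are, it is the law found in \cite{dn}, modified by the second term of \eqref{eq:cov}.

\section{Finite-length Analysis of LT Codes}\label{sec:fin}

\begin{theorem}\label{thm:eval}
Given $r\le k\le n$, an integer $b\ge1$, and a list of the $s$ nonzero entries of $\Omega$, a deterministic algorithm computes $S_r(n,\Omega)$ to additive error $2^{-b}$ in $s\,(b+\log n)^{O(1)}$ bit operations. It reads $O(b+\log n)$ bits of each entry.
\end{theorem}

We first compute $P(\lambda)$ for certain complex $\lambda$, and then recover $G$ from a few such values. A \emph{piecewise polynomial} is a function on the integers given by a finite list of intervals, each with a polynomial over $\mathbb Q(\ii)$, and equal to zero elsewhere. Its \emph{size} is the length of this list in binary, with all coefficients written out.

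\subsection{The recursion and its compression}

Let $\pi_M(j)=e^{-M}M^j/j!$ for complex $M$ and $j\ge0$, and let $\pi_M(j)=0$ for $j<0$. Given complex rates $\mu_1,\dots,\mu_r$, the \emph{weight} of an integer path $X_0,\dots,X_r$ is $\prod_i\pi_{\mu_i}(X_i-X_{i-1}+1)$. Let $f(y)$ be the total weight of the nonnegative paths from $0$ to $y$. Thus $f$ arises from a point mass by $r$ rounds of convolution, shift and restriction to $y\ge0$.

For $0\le a_1\le\dots\le a_r$, take
\[
\mu_i=k(e^{-\lambda a_{i-1}}-e^{-\lambda a_i})\quad(i\le r),\qquad \mu_{r+1}=ke^{-\lambda a_r}.
\]
These sum to $k$. For $\lambda>0$, the numbers of our $k$ exponentials in the intervals cut out by the points $\lambda a_i$ are multinomial with probabilities $\mu_i/k$. This gives
\begin{equation}\label{eq:walk}
P(\lambda)=\frac1{\pi_k(k)}\sum_{y\ge0}f(y)\,\pi_{\mu_{r+1}}(k-r-y),
\end{equation}
which holds for all complex $\lambda$ by analytic continuation.

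In this subsection and the next, the rates are arbitrary subject to
\begin{equation}\label{eq:hyp}
\log_2r\le\sqrt B,\qquad\sum_i|\mu_i|\le2^B,\qquad\sum_i(|\mu_i|-\re\mu_i)\le B .
\end{equation}
We call the last sum the \emph{defect}. A quantity is \emph{negligible} if, for any fixed $K$, it can be made less than $2^{-KB}$ by a suitable choice of the constants below. We may assume that $B$ is large in terms of these constants. A negligible quantity stays negligible when multiplied by $2^{cB}$ with $c$ independent of $K$.

For $i\le j$ put
\[
D_{ij}=\sum_{i<l\le j}(\mu_l-1),\qquad \bar M_{ij}=\sum_{i<l\le j}|\mu_l|,\qquad w_{ij}=c_1\Bigl(\sqrt{B\bar M_{ij}}+B\Bigr).
\]
A path is \emph{typical} if $|X_j-X_i-D_{ij}|\le w_{ij}$ for all $i\le j$. This depends only on its increments. The absolute weight of a sequence of increments is at most $e^B$ times its probability under the rates $|\mu_i|$. Also, $M=\sum_{i<l\le j}\mu_l$ satisfies
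\[
|M-\bar M_{ij}|^2\le2\bar M_{ij}(\bar M_{ij}-\re M)\le2B\bar M_{ij}.
\]
By the Chernoff bound for Poisson variables and a union bound, atypical increment sequences have negligible total absolute weight.

\begin{lemma}\label{lem:poisson}
Let $|M|\le2^B$ and $|M|-\re M\le B$.
\begin{enumerate}
\item[(a)] On any interval of $O(\sqrt{B|M|}+B)$ integers, $\pi_M$ differs negligibly from a polynomial of degree $O(B)$.
\item[(b)] A piecewise polynomial at negligible $\ell^1$ distance from $\pi_M$ can be computed in time $B^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|\pi_M|\le e^B\pi_{|M|}$, the mass outside a window $|j-|M||=O(\sqrt{B|M|}+B)$ is negligible. If $|M|=O(B)$, all intervals concerned have $O(B)$ points and both claims are immediate. Otherwise use
\[
\pi_M(j)=\frac1{2\pi}\int_{-\pi}^{\pi}\exp\bigl(M(e^{\ii\omega}-1)-\ii j\omega\bigr)\,d\omega .
\]
The argument $\varphi$ of $M$ is $O(\sqrt{B/|M|})$, and the integrand has modulus at most $\exp(B-|M|(1-\cos(\omega+\varphi)))$. So with negligible error we may restrict to $|\omega|\le\omega_0=c_2\sqrt{B/|M|}\le1/2$.

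For $j,j_0$ in an interval as in (a) we have $(j-j_0)\omega=O(B)$, and the Taylor series of $e^{-\ii(j-j_0)\omega}$ proves (a). For $j$ in the window and complex $|\omega|\le2\omega_0$, the exponent has modulus at most $|M||\omega|^2+|M-j||\omega|=O(B)$. By Cauchy's estimate, the integrand may be replaced by its Taylor polynomial in $\omega$ of order $O(B)$. The coefficients are explicit polynomials in $j$, and termwise integration proves (b).
\end{proof}

Let $H=2^{B+2}$, and let $\mathcal C$ be a finite set of integers, called \emph{centers}. Bisect $[0,H)$ repeatedly, until every cell is a single point or has length at most its distance from $\mathcal C$. There are $O(|\mathcal C|B)$ cells. Let $\Pi_{\mathcal C}$ be the orthogonal projection of $\ell^2(\mathbb Z_{\ge0})$ onto the functions that vanish outside $[0,H)$ and are polynomials of degree at most $q=c_3B$ on each cell. Unmarked norms below are $\ell^2$ norms and the corresponding operator norms.

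\begin{lemma}\label{lem:smooth}
\begin{enumerate}
\item[(a)] Let $\{0,t\}\subseteq J\subseteq\{0,\dots,t\}$. Let $f_t(y)$ be the weight of the $t$-step paths from $0$ to $y$ that are nonnegative at all times in $J$. Suppose that for each $i\in J$ some center is within $w_{it}$ of $\re D_{it}$. Then $\|f_t-\Pi_{\mathcal C}f_t\|$ is negligible.
\item[(b)] Suppose that $|\mu_i-1|\le t^{-1/2}$ for $i\le t$. For $x,y\ge0$, let $E(y,x)$ be the weight of the $t$-step paths from $x$ to $y$ that become negative. Then $\|E-\Pi_{\{0\}}E\Pi_{\{0\}}\|$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Typical paths from $0$ stay below $H$. So it suffices to approximate $f_t$ uniformly on each cell $I$ with more than $q$ points. Let $\Delta\ge|I|$ be the distance from $I$ to $\mathcal C$, and let $j\le t$ be the last time with $2w_{jt}\ge\Delta$. Consider $i\in J$ with $i>j$, or any $i\in J$ if there is no such $j$. Let $c$ be the center attached to $i$. A typical path ending at $y\in I$ satisfies
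\[
|X_i-(y-c)|\le2w_{it}<\Delta .
\]
Thus $X_i$ is nonzero, and its sign is the same for all typical paths ending in $I$.

If $j$ does not exist, this applies to $i=0$, so no typical path from $0$ ends in $I$. In that case, and also when one of the signs is negative, $f_t$ is negligible on $I$. In the remaining case, dropping the constraints after time $j$ changes $f_t$ negligibly on $I$. The result is the convolution of a function of $\ell^1$ norm at most $e^B$ with a translate of $\pi_M$, where $M=\mu_{j+1}+\dots+\mu_t$. Since $|I|\le2w_{jt}$ and $\bar M_{jt}\le|M|+B$, Lemma~\ref{lem:poisson}(a) applies to each translate.

(b) Here $|D_{ij}|\le\sqrt{j-i}\le\sqrt{\bar M_{ij}}+1\le w_{ij}$. Entries with $x\ge H$ or $y\ge H$ come only from atypical paths. They are dominated by a convolution kernel of negligible mass, and can be discarded.

Fix $x$ and a cell $I$, and argue as in (a) with the single center $0$. Typical paths ending in $I$ are positive after time $j$, and at all times if $j$ does not exist. So either $E(\cdot,x)$ is negligible on $I$, or ``becomes negative'' can be replaced by ``becomes negative by time $j$'', which again gives a convolution with $\pi_M$. Hence $\|E-\Pi_{\{0\}}E\|$ is negligible.

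Now fix $y$. Typical paths starting in $I$ are positive before the first time $j$ with $2w_{0j}\ge\Delta$. The same argument, applied to the first $j$ steps, shows that $\|E-E\Pi_{\{0\}}\|$ is negligible. The two bounds give the claim.
\end{proof}

\subsection{Complexity of the recursion}

We now advance the recursion by many steps at once. Repeated squaring of compressed operators appears in numerical analysis \cite{eoz}, as does arithmetic with matrices that are Toeplitz up to a small correction \cite{bmr}. Here we must also handle rates that change with time.

\begin{proposition}\label{prop:walk}
Let $i\mapsto\mu_i$ be a piecewise polynomial satisfying \eqref{eq:hyp}. A piecewise polynomial within $2^{-B}$ of $f$ in $\ell^2$ can be computed in time polynomial in $B$ and the size of $\mu$.
\end{proposition}

\begin{proof}
\emph{Step 1: cutting time into blocks.} Call a dyadic block $(u,u+\ell]$ \emph{regular} if $(u-\ell,u+2\ell]\subseteq(0,r]$ lies in one piece of $\mu$, and the polynomial of that piece has an expansion
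\[
\mu(u+z)-1=v+\sum_{p\ge1}v_pz^p\quad\text{with}\quad|v_p|(10\ell)^p\le|v|/10\text{ for all }p.
\]
Then $|\mu(u+z)-1-v|\le|v|/10$ for complex $|z|\le5\ell$. Suppose the degrees are at most $d$. The inequalities hold if $\mu-1$ vanishes identically or has no complex root within $100d\ell$ of $u$, because then $|v_p|\le|v|(100\ell)^{-p}$. Each root, and each endpoint of a piece, therefore spoils $O(d+1)$ blocks of each length. So bisection divides $(0,r]$ into polynomially many regular blocks and single steps.

Let $\Lambda=c_4B$. A regular block is \emph{steep} if $\ell|v|^2\ge\Lambda^2$. Cut every other regular block into at most $8\Lambda^2$ equal dyadic parts, which are single steps or have length at most $\ell/(4\Lambda^2)$. A part $(u',u'+\ell']$ of the second kind is called \emph{flat}. It satisfies
\begin{equation}\label{eq:flat}
|\mu(u'+z)-1|\le(\ell')^{-1/2}\quad\text{for complex }|z|\le4\ell'.
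\end{equation}

\emph{Step 2: steep blocks.} Let $i$ be an interior time of a steep block. Then $\ell|v|\ge\Lambda\sqrt\ell$, so for large $c_4$ both $w_{i-\ell,i}$ and $w_{i,i+\ell}$ are at most
\[
c_1\bigl(\sqrt{B\ell(1+2|v|)}+B\bigr)\le\ell|v|/10.
\]
On a typical path, the real numbers $X_i-X_{i-\ell}$ and $X_{i+\ell}-X_i$ therefore lie in the disc of radius $\ell|v|/5$ about $\ell v$. This disc excludes $0$, so they are nonzero and have the same sign. Hence the minimum of the path is not attained at $i$. We may thus drop the constraints at all interior times of all steep blocks simultaneously, with a negligible change in $f$.

A steep block or single step, of length $\ell$ and total rate $M$, now acts on $\ell^2(\mathbb Z_{\ge0})$ by the \emph{free} kernel $\pi_M(y-x+\ell)$. Lemma~\ref{lem:poisson}(b) approximates this kernel with negligible error in operator norm.

\emph{Step 3: arithmetic with kernels.} Every vector and kernel we store is a sum of polynomially many terms. Each term is a polynomial times the indicator of a set defined by bounds on the variables and on their difference. To project the product of two such objects we need its inner products with monomials on cells, which are finite sums over at most three variables. Such a sum can be done one variable at a time: split according to which lower and upper bounds are active, and apply Faulhaber's formula for sums of powers. Solving the Gram system then gives the projection exactly, in polynomial time. After each projection we round the coefficients to $B^{O(1)}$ bits, with negligible error.

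\emph{Step 4: flat blocks.} Translate time so that the block is $(0,\ell]$. For $m=1,2,4,\dots,\ell$, consider the rates $\mu(z+1),\dots,\mu(z+m)$. Let $F_m(z)$ be their free kernel, let $Q_m(z)$ be the kernel of nonnegative paths, and let $E_m=F_m-Q_m$. We want $Q_\ell(0)$. We have $E_1=0$ and
\begin{equation}\label{eq:double}
E_{2m}(z)=F_{2m}(z)-\bigl(F_m(z+m)-E_m(z+m)\bigr)\bigl(F_m(z)-E_m(z)\bigr).
\end{equation}
Since $|\mu|-\re\mu\le|\mu-1|^2/2$, condition \eqref{eq:flat} bounds the defect of these rates by $1/2$ for complex $|z|\le3\ell$. On this disc the three operators are therefore analytic in $z$, with norm at most $e^{1/2}$. It follows that interpolation at $O(B)$ Chebyshev nodes of $[0,\ell-m]$, rounded to rationals, recovers $E_m$ on that interval with negligible error. The Lebesgue constant is $O(\log B)$.

We store $\Pi_{\{0\}}E_m\Pi_{\{0\}}$ at these nodes, and only at $z=0$ when $m=\ell$. By Lemma~\ref{lem:smooth}(b), the projections lose a negligible amount. If $z$ is a node for $2m$, then $z$ and $z+m$ lie in $[0,\ell-m]$. So we can interpolate $E_m$ at both points, apply \eqref{eq:double}, and project. Each doubling multiplies the error by $O(\log B)$ and adds a negligible term. There are at most $\sqrt B$ doublings, so the error in $Q_\ell(0)$ is negligible.

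\emph{Step 5: joining the blocks.} Start from the point mass at $0$ and apply the block kernels in order. After the block ending at time $t$, apply $\Pi_{\mathcal C}$, where $\mathcal C$ consists of the numbers $\lfloor\re D_{et}\rfloor$ for the block endpoints $0\le e\le t$.

The hypothesis of Lemma~\ref{lem:smooth}(a) holds for the set $J$ of times whose constraints were kept. This is clear for endpoints. If $i$ lies in a flat block ending at $e$, then $|D_{it}-D_{et}|\le\sqrt{e-i}\le\sqrt{\bar M_{it}}+1\le w_{it}-1$. So each projection moves the exact vector negligibly. Projections have norm at most $1$, and a block kernel has norm at most the exponential of the block's defect. The final error is therefore at most $2^{O(B)}$ times the sum of the individual errors, and is negligible.
\end{proof}

\subsection{Passing to a fixed number of output symbols}

Recovering a fixed-size model from complex Poisson parameters is the idea of analytic depoissonization \cite{js}, and inversion by the trapezoidal rule is standard \cite{aw}. The point of the next lemma is that the number of nodes does not depend on $n$ or on $a$.

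\begin{lemma}\label{lem:fourier}
Let $L\ge2$ be an integer, $n\ge\max(k,4L)$, and $0\le a_1\le\dots\le a_r$. There are $h=\Theta((nL)^{-1/2})$ and $N=O(L^2)$, depending only on $n$ and $L$, such that
\[
\Bigl|G(a)-\frac h{2\pi\,\pi_n(n)}\sum_{|j|\le N}\frac{e^{-\ii jhn}}{(1-\ii jh)^{n+1}}\,P\bigl(n(1-\ii jh)\bigr)\Bigr|\le2^{-L}.
\]
The factor in front of the sum is at most $1$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event that $T_i\le na_i$ for all $i\le r$. By \eqref{eq:laplace},
\[
\phi(\theta):=\mathbb E[e^{\ii\theta\Gamma}1_{\mathcal E}]=(1-\ii\theta)^{-n-1}P(n(1-\ii\theta)).
\]
We claim that, for an absolute constant $C$,
\begin{equation}\label{eq:decay}
|\phi(\theta)|\le\Bigl(\frac{CL^{3/2}}{|\theta|\sqrt n}\Bigr)^L .
\end{equation}
If $r\le n/2$, the variables $Z_l$ with $l>r$ already give $|\phi|\le(1+\theta^2)^{-n/4}\le(n\theta^2/(2L))^{-L/2}$.

Otherwise take $L$ consecutive groups of $\ell=\lfloor r/L\rfloor\ge\max(2,n/(4L))$ indices, starting at $1$. For one group, let $\xi=\sum Z_l/(k-l+1)$ and $\zeta=\sum Z_l$, with joint density $\rho$ and first marginal $\rho_1$. Condition on the value of $\xi$ in every group, and on all $Z_l$ outside the groups. The groups remain independent. The event $\mathcal E$ becomes a condition on the fixed values together with a separate convex condition on each group.

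Marginals of log-concave functions are log-concave \cite{prekopa}. So the conditional density of $\zeta$, restricted to the convex condition, is log-concave. It is bounded by $\sup_y\rho(\xi,y)/\rho_1(\xi)$. Its total variation is at most twice this bound, so its Fourier transform is at most $2/|\theta|$ times the bound. Averaging over the independent variables $\xi$, we find that $|\phi(\theta)|$ is at most the product over the groups of
\[
\frac2{|\theta|}\int\sup_y\rho(x,y)\,dx .
\]
A log-concave density on $\mathbb R^2$ with mean zero and identity covariance is at most $Ce^{-c\|x\|}$, with absolute constants \cite[Theorem 5(a)]{ks}. Apply this to the standardized versions of $\xi$ and of the residual of the linear regression of $\zeta$ on $\xi$. It bounds the integral by $O(1/\sigma)$, where
\[
\sigma^2=\min_c\sum_l\Bigl(1-\frac c{k-l+1}\Bigr)^2\ge\frac{\ell(\ell^2-1)}{12k^2}\ge\frac n{1024L^3}.
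\]
This proves \eqref{eq:decay}.

Since $\Gamma$ is independent of the ratios $T_i/\Gamma$, the function $\phi$ is the Fourier transform of the continuous function $p(u)=\pi_u(n)G(na/u)1_{u>0}$. Poisson summation gives
\[
\sum_{j\in\mathbb Z}p(n+2\pi j/h)=\frac h{2\pi}\sum_{j\in\mathbb Z}e^{-\ii jhn}\phi(jh).
\]
The term $j=0$ on the left is $\pi_n(n)G(a)$. Also $p(n+x)\le\pi_n(n)\exp(-c\min(x^2/n,|x|))$, and $\pi_n(n)=\Theta(n^{-1/2})$. Take for $h$ a sufficiently small constant multiple of $(nL)^{-1/2}$. Then the other terms on the left total at most $2^{-L-1}\pi_n(n)$, and $h\le2\pi\,\pi_n(n)$. By \eqref{eq:decay}, $|\phi(jh)|\le(C'L^2/|j|)^L$. The sum of this over $|j|>N$ is at most $2^{-L-1}$ for a suitable $N=O(L^2)$.
\end{proof}

\begin{proposition}\label{prop:G}
Let $a$ be any real piecewise polynomial on $\{1,\dots,k\}$, and let $L$ be an integer with $2+\log_2n\le L\le n/4$. Then $G(a)$ can be computed to within $2^{1-L}$ in time polynomial in $L$ and the size of $a$.
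\end{proposition}

\begin{proof}
As the $T_i$ are positive and increasing, replacing $a_i$ by $\max(0,\min_{i\le j\le r}a_j)$ does not change $G$. The new sequence is a piecewise polynomial computable in polynomial time. To obtain it, split each piece into monotone runs by real root isolation, and treat the runs from right to left by binary search. So we may apply Lemma~\ref{lem:fourier}.

It remains to compute $P(\lambda)$ to within $2^{-O(L)}$ when $\lambda=n(1-\ii\theta)$ and $n\theta^2=O(L^3)$. From $\mu_i=k\int_{a_{i-1}}^{a_i}\lambda e^{-\lambda x}dx$ we get $\sum_{i\le r+1}|\mu_i|\le k\sqrt{1+\theta^2}$. The rates sum to $k$, so their defect is at most $k\theta^2/2=O(L^3)$. Take $B=CL^3$, with $C$ so large that the defect is at most $B/10$.

Replace $e^{-\lambda a_i}$ by $0$ where $na_i>3B$. Elsewhere $|\lambda a_i|\le B^{O(1)}$, and we use a Taylor polynomial in $a_i$ with error $2^{-3B}$. This gives piecewise polynomial rates within $2^{-2B}$ of the true ones in $\ell^1$. Since $\pi_{\mu+\nu}=\pi_\mu*\pi_\nu$ and $\|\pi_\nu-\pi_0\|_1\le e^{2|\nu|}-1$, the path weights change by at most $2^{-B}$ in total.

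Now apply Proposition~\ref{prop:walk} and sum \eqref{eq:walk} by Faulhaber's formula. Lemma~\ref{lem:poisson}(b) supplies $\pi_{\mu_{r+1}}$, $\pi_k(k)$ and $\pi_n(n)$. The error in $P(\lambda)$ is $O(\sqrt k\,e^{B/10}2^{-B})$, which is small enough.
\end{proof}

The last ingredient is that $A\Omega$ is close to a piecewise polynomial of small size, whatever $\Omega$ is.

\begin{lemma}\label{lem:rank}
For $L\ge2+\log_2k$ there is a matrix $UV$, entrywise within $2^{-L}$ of $A$, with the following properties. The matrix $U$ has $m=O(L^2)$ columns and entries in $[0,1]$. The columns of $U$ and the rows of $V$ are real piecewise polynomials, computable in time $L^{O(1)}$.
\end{lemma}

\begin{proof}
Put $u=d-1$ and $v=k-i$. Then $(k/d)A_{id}$ is the probability that a random $u$-subset of a $(k-1)$-set avoids a given $v$-subset. It is at most $e^{-uv/k}$, and by inclusion--exclusion it equals
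\[
\sum_{p<k}(-1)^p\binom up\binom vp\Big/\binom{k-1}p .
\]
Divide the ranges of $u$ and $v$ into $\{0\},[1,2),[2,4),\dots$. On a product of two such intervals where $uv>kL$ throughout, use the approximation $0$. On any other product we have $uv\le4kL$, and we keep the terms with $p<50L$. By the Bonferroni inequalities, the error is at most $(8L)^{50L}/(50L)!\le2^{-L}$. On each product the approximation to $A_{id}$ is a polynomial in $i$ and $d$ of degree $O(L)$. As columns of $U$, take the monomials $(i/k)^p$ restricted to the intervals for $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
Let $L=b+3\lceil\log_2n\rceil+4$. Round $\Omega$ to a distribution with $O(L)$-bit entries and no larger support, at $\ell^1$ distance at most $2^{-L}$. If $n\ge4L$, compute $V\Omega$ in $sL^{O(1)}$ operations, round it to $L^{O(1)}$ bits, and apply Proposition~\ref{prop:G} to $UV\Omega$. Lemma~\ref{lem:model} and \eqref{eq:lip} bound the total error by $2^{-b}$.

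If $n<4L$, any algorithm polynomial in $n$ suffices. For instance, run the recursion for \eqref{eq:walk} on the states $0,\dots,k$ with power series modulo $\lambda^{n+1}$. The factors $e^{-\mu_i}$ cancel against the factor $e^{-k}$ in $\pi_k(k)$, so the coefficients are rationals of polynomial size. The coefficient of $\lambda^n/n!$ in $e^\lambda P(\lambda)$ is exactly $S_r(n,\Omega)$.
\end{proof}

The case $\theta=0$ of this method treats a Poisson number of output symbols. It includes the model of \cite{ms}, in which each $d$-set is received independently with some probability $p_d<1$. Repeated symbols do not help the decoder, so that model is the Poisson model with mean $-\log(1-p_d)$ for each $d$-set.

\subsection{Implications for the choice of degree distribution}

\begin{theorem}\label{thm:opt}
Given $r\le k\le n$ and $b\ge1$, a deterministic algorithm lists the nonzero entries of a degree distribution $\widehat\Omega$ with
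\[
S_r(n,\widehat\Omega)\ge\max_\Omega S_r(n,\Omega)-2^{-b}
\]
in $(b+\log n)^{O(1)}$ bit operations. The maximum is over all distributions on $\{1,\dots,k\}$.
\end{theorem}

We use two consequences of the ellipsoid method \cite{gls}. Their running times are polynomial in the dimension and the bit lengths of the data.
\begin{enumerate}
\item[(E1)] A convex function on $\mathbb R^m$, given by an oracle for approximate values, can be weakly minimized over a convex body given by a membership oracle and by inner and outer balls. For tolerance $\delta$, the output is within $\delta$ of the body. Its value exceeds by at most $\delta$ the value at any point whose $\delta$-ball lies in the body \cite[Theorem 4.3.13]{gls}.
\item[(E2)] For a rational polyhedron with a known bound on the bit length of its vertices or facets, exact linear optimization and exact separation reduce to each other. For a polytope, either one allows a given rational point of it to be written as a convex combination of at most $m+1$ vertices \cite[Theorems 6.4.9 and 6.5.11]{gls}.
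\end{enumerate}

Additive estimates of $G$ give no information where $G$ is tiny, so we do not maximize $G^{1/n}$ directly. We minimize a quantile instead.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Here ``polynomial'' means polynomial in $b+\log n$. Let $S^*$ be the maximum, and let $\epsilon=2^{-b-2}$. For a level $\gamma\in[\epsilon,1-\epsilon]$ define
\[
\tau(a)=\min\{t\in\mathbb R:G(a+t\mathbf 1)\ge\gamma\}.
\]
This function is convex by Theorem~\ref{thm:concave}. It is $1$-Lipschitz in the maximum norm, because $G$ is monotone.

To evaluate it, let $\psi(t)=G(a+t\mathbf 1)$ and $t_0=-\min_{i\le r}a_i$. Then $\psi(t_0)=0$ and $\psi(t_0+1)=1$. Concavity of $\log\psi$ gives, for $t<t'$ in this interval,
\[
\psi(t')-\psi(t)\ge(t'-t)\,\psi(t)(1-\psi(t)).
\]
So for $\delta\le1$, the inequality $|\psi(t)-\gamma|\le\epsilon\delta/4$ implies $|t-\tau(a)|\le\delta$. Bisection therefore finds $\tau(a)$ to within $\delta$ from values of $G$ of accuracy $\epsilon\delta/8$.

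Take $U,V$ from Lemma~\ref{lem:rank}, with entrywise error at most $\epsilon/(4nk^2)$. Let $\mathcal Y\subseteq\mathbb R^m$ be the convex hull of the $k$ columns $V_d$ of $V$. Optimizing a linear function over $\mathcal Y$ means optimizing a piecewise polynomial in the integer $d$. This takes polynomial time by real root isolation. By (E2) we can separate over $\mathcal Y$, and hence find a point of $\mathcal Y$ nearest to a given $y$ in the maximum norm. So we can evaluate the convex function
\[
\Phi(y)=\tau(Uy)+m\operatorname{dist}_\infty(y,\mathcal Y).
\]
Minimize it by (E1) over a cube containing the unit neighborhood of $\mathcal Y$, and move the result to a nearest point of $\mathcal Y$. The move does not increase $\Phi$, since $\tau(Uy)$ is $m$-Lipschitz. Write this point as a convex combination of vertices by (E2). Identify each vertex $y$ with a degree by minimizing the piecewise polynomial $\|V_d-y\|^2$. We obtain a distribution $\Omega^\gamma$ with
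\[
\tau(A\Omega^\gamma)\le\min_\Omega\tau(A\Omega)+\epsilon/(nk^2).
\]
If $\gamma\le S^*$, the minimum is at most $0$, and \eqref{eq:lip} gives $S_r(n,\Omega^\gamma)\ge\gamma-\epsilon$.

Estimate $S_r(n,\Omega^\gamma)$ to within $\epsilon$, and accept $\gamma$ if the estimate is at least $\gamma-2\epsilon$. Every level $\gamma\le S^*$ is accepted, and every accepted level has $S_r(n,\Omega^\gamma)\ge\gamma-3\epsilon$. Regard $0$ as accepted, with any distribution, and $1$ as rejected. Bisection among the multiples of $\epsilon$ finds an accepted $\gamma$ with $\gamma+\epsilon$ rejected. Then $S^*\le\gamma+\epsilon$, so $\Omega^\gamma$ is within $4\epsilon$ of optimal.

This procedure asks for values of $G$ at piecewise polynomials of polynomial size, to accuracy $2^{1-L'}$ for some polynomial $L'$. Proposition~\ref{prop:G} supplies them if $n\ge4L'$.

If $n<4L'$, then $n$ is itself polynomial, and $S_r$ can be computed exactly as in the proof of Theorem~\ref{thm:eval}. In the coordinates $(\Omega_2,\dots,\Omega_k,t)$, the set
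\[
\{(\Omega,t):\Omega\text{ is a distribution},\ -1\le t\le S_r(n,\Omega)^{1/n}\}
\]
is a convex body by Theorem~\ref{thm:concave}. It has an exact membership test and explicit inner and outer balls. Maximize $t$ by (E1), and move the resulting $\Omega$ to a nearest distribution. Shrinking the body toward its inner ball, together with \eqref{eq:lip}, shows that tolerance $2^{-b}(2n)^{-O(1)}$ suffices.
\end{proof}

\section{Discussion}\label{sec:disc}

The exponents in Theorems~\ref{thm:eval} and~\ref{thm:opt} are large, and we make no claim about speed at practical lengths. Theorem~\ref{thm:concave} applies at every length, however. Whatever method is used for evaluation, a local maximum of the success probability with positive value is a global one.

Our guarantees are additive, so resolving an error probability $p$ costs time polynomial in $\log(1/p)$. We do not know whether exponentially small error probabilities can be found to relative accuracy in polylogarithmic time. It is also open whether the concavity extends to inactivation decoding or to codes with a precode.

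\end{document}
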